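# Distributed Estimation with Unequal Samples and Bits per User: Sharp Rates With and Without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A server must learn a $k$-ary distribution in total variation distance from $n$ users, where user $i$ holds $m_i$ samples and sends $\ell_i$ bits. We characterize the minimax risk for every choice of these parameters, for both noninteractive and sequentially interactive protocols. Up to universal constants in front and in the exponent, it equals $\sup_{0<\delta\le 1}\delta\exp(-\frac1k\sum_iJ_i(\delta))$, where $J_i$ is an explicit function of the resources of user $i$. Earlier bounds required identical users, restricted $n$, and left a logarithmic gap. We remove all three limitations. The interactive lower bound rests on a pinning lemma that bounds the information in one message under an arbitrary posterior.

## 1 Introduction

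### 1.1 Background and motivation

Acharya, Canonne, Liu, Sun and Tyagi [1] studied distribution estimation when every user has $m$ samples and $\ell$ bits. They determined the rate up to a logarithmic factor when the number of users is large enough.

Users in a distributed system seldom have equal resources, and the unequal case does not reduce to the equal one. Many users with few samples can locate the distribution coarsely, so that a user with many samples can spend all its bits on finer detail. The worth of a user therefore depends on the resolution at which it is used. We compute this worth at every resolution and show that these values determine the risk.

### 1.2 Problem setting and notation

Let $k\ge2$, and let $\Delta_k$ be the set of distributions on $[k]$. User $i\in[n]$ observes $m_i\ge1$ samples from an unknown $p\in\Delta_k$ and sends a message $Y_i$ of $\ell_i\ge1$ bits. All samples are independent. The numbers $m_i,\ell_i$ are known, and all parties share a random seed.

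In a *noninteractive* protocol, $Y_i$ depends on the samples of user $i$, private randomness and the seed. In a *sequentially interactive* protocol, it may also depend on $Y_1,\dots,Y_{i-1}$. For $\star\in\{\mathrm{ni},\mathrm{int}\}$, the minimax risk over the corresponding class is
$$\mathcal R^\star=\inf_{\text{protocol},\,\hat p}\ \sup_{p\in\Delta_k}\mathbb E[\mathrm{TV}(\hat p,p)].$$

Logarithms are natural. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal positive constants. We write $h(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $\mathrm{TV}\le h\le\sqrt2$.

For a user with $m$ samples and $\ell$ bits, put
$$\lambda=\frac mk,\qquad g(t)=\frac{t}{\log(1+t/\lambda)},\qquad L=\ell\wedge\log\Big(e+\frac k\ell\Big).$$
We often omit the index of the user. The function $g$ increases, $g(t)/t$ decreases, and
$$\lambda\le g(t)\le\lambda+t,\qquad g(1\vee\lambda)\le2g(1).\tag{1}$$

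### 1.3 Prior results and our contribution

For identical users, the upper bounds of [1, Theorems 1.1 and 1.2] combine to $\mathcal R^{\rm ni}\lesssim\Gamma^{\rm ni}$, where
$$\Gamma^{\rm ni}=1\wedge\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn2^\ell}}\vee\sqrt{\frac{k\log(1+k/m)}{n\ell}}\right).$$
They are proved under lower bounds on $n$, and are matched for $m<k/2^\ell$. For $m\ge k/2^\ell$, the converse [1, Theorem 1.3] needs $n>(k/\ell)^2$. When $m<k\log k$, its communication term is only $\sqrt{k/(n\ell\log k)}$.

For $0<\delta\le1$, define the *information of a user at scale $\delta$* by
$$J^\star(\delta)=\min\big\{\ell,\ \delta^2m,\ \delta^2\lambda2^\ell,\ \delta^2\ell\,g(r^\star)\big\},\qquad r^{\rm ni}=1,\quad r^{\rm int}=\frac1\delta\wedge\big(1\vee g(L)\big).$$
Set
$$S^\star(\delta)=\sum_{i=1}^nJ_i^\star(\delta),\qquad \mathcal E^\star(a)=\sup_{0<\delta\le1}\delta\,e^{-aS^\star(\delta)/k}.$$

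**Theorem 1.1.** *There are universal constants $c,C>0$ such that, for all $k\ge2$, $n\ge1$, $(m_i,\ell_i)_{i\le n}$ and $\star\in\{\mathrm{ni},\mathrm{int}\}$,*
$$c\,\mathcal E^\star(C)\le\mathcal R^\star\le C\,\mathcal E^\star(c).$$

Thus, up to constants, error $\varepsilon$ is attainable exactly when the users supply $k\log(\delta/\varepsilon)$ units of information at every scale $\delta\ge\varepsilon$.

For example, take $n$ users with one sample and one bit, and one more user with $\ell$ bits and sufficiently many samples. The risk has order $(1\wedge k/\sqrt n)\,e^{-\Theta(\ell/k)}$. The gains from the two groups multiply, even without interaction.

For identical users the theorem closes the gaps in [1]. Let $r_0=1\vee g(L)$ and
$$\Gamma^{\rm int}=1\wedge\left(\sqrt{\frac k{mn}}\vee\sqrt{\frac{k^2}{mn2^\ell}}\vee\sqrt{\frac k{n\ell\,g(r_0)}}\vee\frac k{n\ell}\log\Big(1+\sqrt{\frac{n\ell}m}\Big)\right).$$

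**Corollary 1.2.** *For identical users and all $k,m,n,\ell$,*
$$\Gamma^\star\vee e^{-Cn\ell/k}\lesssim\mathcal R^\star\lesssim\Gamma^\star\vee e^{-cn\ell/k}.$$
*In particular, $\mathcal R^\star\asymp\Gamma^\star$ whenever $m\le k$ or $n\ell\ge Ck\log(2+m/k)$.*

So the logarithm in the upper bound of [1] is necessary without interaction. With interaction, neither bound of [1] is the true rate in general. For $m=k\le n$ and $\ell\le\log k$,
$$\mathcal R^{\rm ni}\asymp\frac1{\sqrt\ell}\sqrt{\frac kn},\qquad \mathcal R^{\rm int}\asymp\frac{\log(1+\ell)}{\ell}\sqrt{\frac kn}.$$

**Corollary 1.3.** *For all $k,m,\ell$ and $0<\varepsilon\le c$, the least number of identical users that achieves risk $\varepsilon$ satisfies*
$$n^\star\asymp1+\frac{k\log(1/\varepsilon)}\ell+\frac k{J^\star(\varepsilon)}.$$
*For $k\ge16$, $\ \sup_{m,\ell,\varepsilon}n^{\rm ni}/n^{\rm int}\asymp\log k/\log\log k$.*

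**About the constants and the model.** We do not identify the constant in the exponent. Where the risk is exponentially small in the number of bits, we determine the required resources up to a constant factor, but not the risk itself. Our protocols use the shared seed, whereas those of [1] need only private randomness. We make no claim of computational efficiency.

**Our algorithm.** Users with $m_i\gg k$ send random one-bit features of their counts. The same bits are useful at all scales (Section 2). At the first scale where they do not suffice, other users supply a pilot estimate (Section 3). With interaction, the pilot improves by reporting symbols that occur unusually often. The relevant multiplicity is of order $r^{\rm int}$.

### 1.4 Related works

The closest results are [1] and those of Yuan, Guo and Huang [2]. The latter treat general $\ell^p$ losses, weaken the condition on $n$ when $m<k/2^\ell$, and cover $n\ell<k/2$. Their total variation bounds retain the logarithmic gap and the condition $n>(k/\ell)^2$. The same authors obtain nonparametric rates up to polylogarithmic factors in [3]. All these works assume identical users.

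Cai and Wei [4] allow unequal bit budgets in noninteractive Gaussian mean estimation with a common noise level. They also find the exact constant in the exponential phase. Canonne and Nimitt [5] consider unequal samples and budgets in Gaussian mean testing. Gains from interaction in sparse estimation were shown in [6].

**Techniques from earlier work.** We take the decomposition into blocks from [1], and the idea of simulating samples at the server from [7]. Our features are the random Fourier features of [8], binarized in the spirit of [9]. The accounting in Appendix B follows Graham's analysis of list scheduling [10].

Bounding information through the tails of the score comes from [11, 12], and [1] splits the Poisson score into a subgaussian part and a remainder. The passage from Fisher information to mutual information by a log-Sobolev inequality is as in [13]. Revealing random coordinates to weaken correlations is the pinning idea of [14, 15], and our interpolation resembles the localization processes of [16].

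## 2 Start with dense users: from counts to Gaussians

In Sections 2 and 3 we assume $p_x\ge1/(2k)$ for all $x$. Users can arrange this by replacing each sample, with probability $1/2$, by a uniform symbol. Undoing the mixture costs a factor of two, and so does projecting an estimate onto $\Delta_k$ in $\ell_1$. For later use, this section covers the larger class $\Delta_k^+=\{p\in\Delta_k:\min_xp_x\ge1/(4k)\}$.

Call a user *dense* if $m\ge C_1k$, where $C_1$ is a large constant. For a set of dense users let
$$D(\delta)=\sum_iD_i(\delta),\qquad D_i(\delta)=\ell_i\Big(1\wedge\frac{\delta^2m_i}{k\vee\ell_i}\Big),\qquad \delta>0.$$

**Theorem 2.1.** *There is a constant $C_2\ge1$ such that the following holds for any dense users and any $\varepsilon\in(0,1]$. There are a finite set $\mathcal N\subset\Delta_k$ and a noninteractive protocol from which the server computes a loss $\mathcal L:\mathcal N\to\mathbb R$. For each $p\in\Delta_k^+$ there is $q^\circ\in\mathcal N$ with $h(p,q^\circ)\le\varepsilon$ such that, for $\mathsf d\in\{\mathrm{TV},h\}$ and every integer $j\ge1$ with $D(2^j\varepsilon)\ge C_2kj$,*
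$$\Pr\big[\exists q\in\mathcal N:\ 2^j\varepsilon<\mathsf d(p,q)\le2^{j+1}\varepsilon,\ \mathcal L(q)\le\mathcal L(q^\circ)\big]\le2^{-5j}.$$

### 2.1 Algorithm

**Users.** A user draws $M\sim\mathrm{Poi}(m/2)$ conditioned on $M\le m$, and forms the counts $N_x$ of its first $M$ samples. Independently for each $x$, it draws $V_x\ge0$ with $V_x^2\sim\chi^2_{2N_x+1}$. A noncentral chi-square law is a Poisson mixture of central ones. Hence, *without* the conditioning on $M$,
$$V\overset{d}{=}|\sqrt{mp}+\zeta|\quad\text{coordinatewise},\qquad \zeta\sim N(0,I_k).\tag{2}$$

Put $b^2=k\vee\ell\vee m\varepsilon^2$. For $t\le\ell$, the seed provides independent $\omega_t\sim N(0,b^{-2}I_k)$ and $\vartheta_t$ uniform on $[0,2\pi]$. The user sends conditionally independent signs $B_t$ with means $\cos(\langle\omega_t,V\rangle+\vartheta_t)$.

**The server.** View $\Phi(v)=\cos(\langle\omega,v\rangle+\vartheta)$ as an element of $L^2(\omega,\vartheta)$. It satisfies $\|\Phi(v)-\Phi(v')\|\le\|v-v'\|_2/b$. Let $f_q=\mathbb E_q\Phi(V)$, under the conditioned law. The user's loss is
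$$\mathcal L_i(q)=\sum_{t\le\ell}\big(B_t-f_q(\omega_t,\vartheta_t)\big)^2,$$
and $\mathcal L=\sum_i\mathcal L_i$.

### 2.2 Analysis

The first lemma is proved in Appendix A.

**Lemma 2.2.** *For $p,q\in\Delta_k^+$, $\ \|f_p-f_q\|^2\asymp1\wedge\big(m\,h(p,q)^2/b^2\big)$.*

**Lemma 2.3.** *For a universal $\alpha>0$ and all $p,q,q^\circ\in\Delta_k^+$,*
$$\log\mathbb E_p\,e^{\alpha(\mathcal L_i(q^\circ)-\mathcal L_i(q))}\le\alpha\ell\big(2\|f_{q^\circ}-f_p\|^2-\tfrac12\|f_q-f_p\|^2\big).$$

*Proof.* Let $\sigma=\|f_q-f_{q^\circ}\|$. Given $V$, the loss difference is a sum of $\ell$ independent copies of $X=(f_q-f_{q^\circ})(2B-f_q-f_{q^\circ})$. We have $|X|\le4|f_q-f_{q^\circ}|\le8$. Put $G(V)=\mathbb E[X\mid V]$. For $\alpha\le1/8$,
$$\mathbb E[e^{\alpha X}\mid V]\le e^{\alpha G(V)+16\alpha^2\sigma^2}.$$
The function $G$ equals $2\langle f_q-f_{q^\circ},\Phi(\cdot)\rangle$ plus a constant, so it is $2\sigma/b$-Lipschitz. Its mean is $\|f_{q^\circ}-f_p\|^2-\|f_q-f_p\|^2$.

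By (2) and Gaussian concentration, $G-\mathbb EG$ has subgaussian norm $O(\sigma/b)$. Conditioning on $M\le m$, an event of probability at least $1/2$, changes only the constant. Since $\ell\le b^2$, the left side of the lemma is at most $\alpha\ell\,\mathbb EG+C\alpha^2\ell\sigma^2$. Now use $\sigma^2\le2\|f_q-f_p\|^2+2\|f_{q^\circ}-f_p\|^2$ and take $\alpha$ small. ∎

*Proof of Theorem 2.1.* Let $\mathcal N$ be a maximal $\gamma\varepsilon$-separated subset of $(\Delta_k^+,h)$, for a small constant $\gamma$. Let $q^\circ$ be its point nearest to $p$.

The sum $\sum_i\ell_i(1\wedge\delta^2m_i/b_i^2)$ equals $D(\delta)$ for $\delta\ge\varepsilon$, and $(\delta/\varepsilon)^2D(\varepsilon)$ for $\delta\le\varepsilon$. Every $q$ in the stated shell has $h(p,q)>2^j\varepsilon$. The two lemmas and Markov's inequality therefore give
$$\Pr[\mathcal L(q)\le\mathcal L(q^\circ)]\le e^{C\gamma^2D(\varepsilon)-cD(2^j\varepsilon)}\le e^{-cD(2^j\varepsilon)/2}.$$

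It remains to count the shell. Its points satisfy $\|\sqrt q-\sqrt p\|_1\le2\sqrt k\,\mathrm{TV}(p,q)\le2\sqrt k\,2^{j+1}\varepsilon$. The cubes of side $\gamma\varepsilon/\sqrt k$ centered at the points $\sqrt q$ have disjoint interiors. They lie in an $\ell_1$ ball of radius $3\sqrt k\,2^{j+1}\varepsilon$. Comparing volumes, there are at most $(12e2^j/\gamma)^k$ of them. A union bound finishes the proof for large $C_2$. ∎

## 3 Distribution estimation with arbitrary users: combining scales

### 3.1 A noninteractive pilot: cutting at the median sample size

Put $F_i=J_i^{\rm ni}(1)$ and $F=\sum_iF_i$.

**Theorem 3.1.** *Any set of users has a noninteractive protocol whose output satisfies $(\mathbb E\,h(\tilde p,p)^4)^{1/2}\lesssim k/F$.*

*Proof.* We first record a bound for the empirical distribution $\hat q$ of $N\ge0$ samples from a distribution $q$ on $v$ symbols:
$$(\mathbb E\,h(\hat q,q)^4)^{1/2}\le4v/(N+1).\tag{3}$$
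For $N=0$, any $\hat q$ satisfies this. Otherwise, bound $(\sqrt{\hat q_x}-\sqrt{q_x})^4$ by $(\hat q_x-q_x)^4/q_x^2$ if $Nq_x\ge1$, and by $(\hat q_x-q_x)^2$ if not. Its mean is at most $4/N^2$, and Minkowski's inequality gives (3).

We may assume $F\ge8C_2k$. If some $F_i\ge F/4$, that user sends the histogram of $\lfloor F/8\rfloor$ samples. This takes at most $F/8+k\le\ell_i$ bits, and (3) applies.

Otherwise, sort the users by $m_i$ and split them into a lower and an upper group, each with $\sum F_i\ge F/4$. Let $m^*$ be the largest sample size in the lower group. Partition $[k]$ into
$$K=k\wedge\big(1\vee\lfloor m^*/C_1\rfloor\big)$$
blocks of nearly equal size. Each block has at most $2k/K$ symbols and mass at least $1/(4K)$.

**Block masses.** If $K=1$ there is nothing to estimate. Otherwise the upper group is dense for the alphabet of blocks, and on that alphabet $D(\delta)\ge(\delta^2\wedge1)F/4$. Apply Theorem 2.1 with $\varepsilon^2=8C_2K/F$ and minimize $\mathcal L$. Every nonempty Hellinger shell satisfies the hypothesis. So the Hellinger error $h_0$ obeys
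$$\mathbb Eh_0^4\le(2\varepsilon)^4+\sum_{j\ge1}(2^{j+1}\varepsilon)^42^{-5j}\lesssim(k/F)^2.$$

**Distributions within blocks.** If $K=k$ there is nothing to estimate. Otherwise each user of the lower group has $m\le2C_1K$. It picks integers $a\le k$ and $s\ge1$ as follows, where $t=\lfloor1/(4\lambda)\rfloor$.

- If $\lambda\ge1/16$, then $a=s=\ell\wedge k$.
- If $\lambda<1/16$ and $2^\ell<et$, then $s=1$ and $a=t\wedge(2^\ell-1)$.
- Otherwise, $s=m\wedge\lfloor\ell/\log_2(et)\rfloor$ and $a=st$.

In each case $a\lambda\gtrsim F_i$, and an $a$-set has at most $2^\ell$ subsets of size at most $s$. Moreover, $s=a$ or $s\ge4a\lambda$.

The user's *candidates* are its first samples in each block that it hits. The seed selects a uniform $a$-subset $A\subseteq[k]$. The user reports the set of candidates in $A$ if there are at most $s$, and the empty set otherwise.

Given that one candidate lies in $A$, the expected number of others in $A$ is at most $a\lambda$. So each candidate is reported with probability at least $a/(2k)$. By symmetry, this probability depends on the data only through the number of candidates. A report from block $B$ therefore has law exactly $p(\cdot\mid B)$.

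A user hits $B$ with probability $\gtrsim m/K$. The number $n_B$ of reports from $B$ is thus a sum of independent indicators with total mean $\mu_B\gtrsim F/K$. Hence
$$\mathbb E(n_B+1)^{-2}\le2\int_0^1(1-y)\,\mathbb E y^{n_B}\,dy\le2/\mu_B^2.$$
By (3), the empirical distribution of these reports has Hellinger error $h_B$ with $(\mathbb Eh_B^4)^{1/2}\lesssim k/F$.

Multiply the estimated block masses by the estimated conditional distributions. The result satisfies $h(\tilde p,p)^2\le2h_0^2+2\sum_Bp(B)h_B^2$, and Minkowski's inequality finishes the proof. ∎

### 3.2 An interactive pilot: reporting repeated symbols

Fix $\delta\in(0,1]$ and write $r=r^{\rm int}$. Call a user a *collision user* at scale $\delta$ if $r\ge C_3(1\vee\lambda)$, where $C_3$ is a large constant. By (1), every other user has $J^{\rm int}(\delta)\le2C_3J^{\rm ni}(\delta)$.

For a collision user, put $\Lambda=\log(1+r/\lambda)$. Define its *weight* as
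$$G=\delta^2\ell r/\Lambda\ge J^{\rm int}(\delta).$$
From $C_3\lambda\le r\le g(L)\le\lambda+L$ we get $L\ge e\lambda$, and so $r\le g(L)\le L$. Consequently $r\Lambda\le g(L)\log(1+L/\lambda)=L$. In particular $\ell$ and $k/\ell$ are large, and
$$r\Lambda\le L,\qquad ke^{-L}\ge\ell/2,\qquad \lambda\ge e^{-\Lambda}\ge e^{-L/2},\qquad m\ge\sqrt{k\ell/2}.\tag{4}$$
It follows that $G\le\delta k$. Each of the four terms defining $F_i$ is $\gtrsim\ell/\Lambda$, so $F_i\gtrsim G/(\delta^2r)$.

**Theorem 3.2.** *There is a constant $C_4$ such that collision users of total weight at least $C_4k$ have an interactive protocol with $\mathbb E\,\mathrm{TV}(\hat p,p)^2\lesssim\delta^2$.*

The protocol is a bisection on each $\log p_x$. A *comparison* of $\log p_x$ with $c_x$ at tolerance $\eta$ answers "high" or "low". It is *wrong* if it says "high" when $\log p_x\le c_x-\eta$, or "low" when $\log p_x\ge c_x+\eta$. A *Poissonized* user holds $\mathrm{Poi}(m/4)$ samples and sends $\ell-1$ bits. The next two lemmas are proved in Appendix B.

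**Lemma 3.3.** *Let $\eta\in[\delta,1]$, $T\ge1$, and $e^{c_x}\ge1/(2ek)$ for all $x$. Poissonized collision users of total weight at least $CkT\delta/\eta$ can perform all $k$ comparisons so that each is wrong with probability at most $e^{-T}$.*

**Lemma 3.4.** *Collision users can simulate any interactive protocol for their Poissonized versions, except on an event of probability $O(1/k)$. The server sees this event, and it is independent of all other users.*

*Proof of Theorem 3.2.* Run Theorem 3.1 on an initial group of users with total weight in $[k,2k]$. This gives $\tilde p$ with
$$(\mathbb E\,h(\tilde p,p)^4)^{1/2}\lesssim\delta^2\max_ir_i\le\delta\wedge\delta^2\log(e+k).\tag{5}$$
Put $a_x=\tilde p_x\vee\frac1{2k}$ and start from $c_x=\log a_x$.

Suppose first that the remaining users are Poissonized. Let $\eta_j=\frac12(3/4)^j$. For $j=0,1,\dots$, while $\eta_j\ge\delta$, apply Lemma 3.3 to fresh users with $\eta=\eta_j$ and $T=3\log(e\eta_j/\delta)$. Then move each $c_x$ by $\eta_j/2$ in the direction answered.

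The total movement is at most $1$, so the thresholds remain admissible. Stage $j$ consumes weight $O(k(\delta/\eta_j)\log(e\eta_j/\delta))$, including an overshoot of at most $\delta k$. These weights sum to $O(k)$. Output $\hat p_x=e^{c_x}$.

Call $x$ *good* if $|\log(p_x/a_x)|\le1$. For good $x$, we have $|c_x-\log p_x|\le2\eta_j$ at the start of stage $j$ if no earlier answer was wrong. The final error $e_x=|c_x-\log p_x|$ is thus at most $2\delta$ if no answer is wrong. It is at most $4\eta_j$ if the first wrong answer comes at stage $j$. Hence
$$\mathbb E[e_x^2\mid\tilde p]\lesssim\delta^2+\sum_j\eta_j^2(\delta/\eta_j)^3\lesssim\delta^2,\qquad |\hat p_x-p_x|\lesssim p_xe_x.$$
For every other $x$,
$$|\hat p_x-p_x|\le p_x+ea_x\lesssim(\sqrt{p_x}-\sqrt{a_x})^2\le(\sqrt{p_x}-\sqrt{\tilde p_x})^2.$$
Jensen's inequality and (5) give $\mathbb E\|\hat p-p\|_1^2\lesssim\delta^2+\mathbb E\,h(\tilde p,p)^4\lesssim\delta^2$.

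Finally apply Lemma 3.4, and output $\tilde p$ if the simulation fails. By (5), this adds $O(\delta^2\log(e+k)/k)$ to the mean squared error. ∎

### 3.3 All scales together: the upper bound of Theorem 1.1

Let $A$ be a large constant, $\varepsilon=\mathcal E^\star(1/A)$ and $\delta_j=2^j\varepsilon$. By definition,
$$S^\star(\delta_j)\ge Akj\log2\qquad\text{whenever }\delta_j\le1.\tag{6}$$
Compute $D$ over all dense users. Let $j_0$ be the least $j\ge1$ such that $\delta_j>1$ or $D(\delta_j)<\sqrt A\,kj$. Put $\delta=\delta_{j_0}$.

**The pilot.** We construct $\tilde p$ with $\mathbb E\,\mathrm{TV}(\tilde p,p)^2\lesssim\delta^2$. This is trivial if $\delta>1$, so assume $\delta\le1$.

By (1), dense users have $J_i^{\rm ni}(\delta)\le2D_i(\delta)$, and the others have $J^{\rm ni}_i(\delta)\lesssim\delta^2F_i$. Hence
$$S^\star(\delta)\lesssim D(\delta)+\delta^2\sum_{i\text{ not dense}}F_i+\mathbf 1\{\star=\mathrm{int}\}\sum_{i\text{ collision}}G_i.$$
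For large $A$, (6) forces the second term to be at least $k$ or the third to be at least $C_4k$. Theorem 3.1 or Theorem 3.2 then gives the pilot. If $j_0=1$, output it.

**Refinement.** Let $j_0\ge2$, and compute $D'$ over the dense users not used by the pilot. Any dense user that was used is a collision user, so it has $\ell\le k$ and $\lambda\delta^2\le1$. For it, $D_i(\delta_j)=4^{j-j_0}D_i(\delta)$ when $j\le j_0$. Thus, for $1\le j<j_0$,
$$D'(\delta_j)\ge\sqrt A\,k(j-4^{j-j_0}j_0)\ge\tfrac12\sqrt A\,kj.$$
By monotonicity, $D'(\delta_j)\ge\sqrt A\,kj/10\ge C_2kj$ for all $1\le j\le2j_0+1$.

These users run Theorem 2.1. Let $R=4^{j_0}\varepsilon=\delta^2/\varepsilon$. The server minimizes $\mathcal L$ over the points of $\mathcal N$ within total variation $2R$ of $\tilde p$. If there is no such point, it outputs $\tilde p$.

When $\mathrm{TV}(\tilde p,p)\le R$, the point $q^\circ$ is eligible, and all eligible points are within $3R$ of $p$. This event contributes at most $2\varepsilon+\sum_{j\ge1}2^{j+1}\varepsilon2^{-5j}\lesssim\varepsilon$ to the risk. Otherwise the error is at most $3\,\mathrm{TV}(\tilde p,p)^2/R$, whose mean is $O(\delta^2/R)=O(\varepsilon)$.

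Only Theorem 3.2 uses interaction, and it works in any prescribed order of the users. ∎

## 4 Lower bounds

Fix $\delta\in(0,1]$. We bound a Bayes risk, so we may also fix the seed. Let $d=k-1$. For $\theta\in(0,\infty)^d$, let $p_\theta\in\Delta_k$ be proportional to $(\theta_1,\dots,\theta_d,d)$.

**Lemma 4.1.** *Let $\theta$ be random. Let $Z$ be side information, independent of the users given $\theta$, that determines a set $H\subseteq[d]$ with $\mathbb E|H|\gtrsim d$. Assume that $\sum_x\theta_x\le4d$ whenever $H\neq\emptyset$. Assume also that, given $Z$, the coordinates $(\theta_x)_{x\in H}$ are independent, lie in $[1,2]$, and have densities $O(1/\delta)$. Then*
$$\mathbb E\,\mathrm{TV}(\hat p,p_\theta)\gtrsim\delta\exp\big(-C\,I(\theta;Y^n\mid Z)/k\big).$$

*Proof.* Let $\hat\theta_x$ be $d\hat p_x/\hat p_k$ clipped to $[1,2]$, with $\hat\theta_x=1$ if $\hat p_k=0$. If $H\ne\emptyset$, then $p_k\ge1/5$. Treating $\hat p_k\ge1/10$ and $\hat p_k<1/10$ separately gives
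$$|\hat\theta_x-\theta_x|\lesssim d|\hat p_x-p_x|+|\hat p_k-p_k|,\qquad x\in H.$$
So $e_x=\mathbb E[|\hat\theta_x-\theta_x|\mid Z]$ satisfies $\mathbb E\sum_{x\in H}e_x\lesssim d\,\mathbb E\,\mathrm{TV}(\hat p,p_\theta)$.

A real variable with mean absolute value $v$ has differential entropy at most $\log(2ev)$. Conditional independence and Jensen's inequality give
$$I(\theta;Y^n\mid Z)\ge\mathbb E\sum_{x\in H}\log\frac{c\delta}{e_x}\ge\mathbb E|H|\,\log\frac{c\delta\,\mathbb E|H|}{\mathbb E\sum_{x\in H}e_x}.$$
Rearranging proves the lemma. ∎

It remains to find priors with $I(\theta;Y^n\mid Z)\lesssim S^\star(\delta)$. The next two lemmas concern the message $Y$ of one user, produced by a fixed channel. They are proved in Appendix C.

**Lemma 4.2 (Pinning).** *Let $\eta=c_0\delta$ for a small constant $c_0$, and let $\theta$ have an arbitrary law on $[1,1+\eta]^d$. Let $H$ contain each coordinate independently with probability $1/4$, independently of everything else. Put $Z=(H,\theta_{H^c})$. Then $I(\theta;Y\mid Z)\lesssim J^{\rm int}(\delta)$.*

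**Lemma 4.3.** *Let the $\theta_x$ be independent exponential variables of mean one. Let $\mathcal I_x(\theta)$ be the Fisher information of $Y$ about $\theta_x$. Then*
$$\sum_x\mathbb E\big[\mathcal I_x(\theta)\mathbf 1\{1\le\theta_x\le2\}\big]\lesssim\min\{m,\ \lambda2^\ell,\ \ell g(1)\}.$$

**Interactive protocols.** Take $\theta$ uniform on $[1,1+\eta]^d$, and $Z$ as in Lemma 4.2. Given the earlier messages, the channel of user $i$ is fixed and $H$ is still independent of $\theta$. The posterior of $\theta$ may be strongly correlated, but Lemma 4.2 allows any law. The chain rule gives $I(\theta;Y^n\mid Z)\lesssim S^{\rm int}(\delta)$.

**Noninteractive protocols.** Take the exponential prior. Let $H_0=\{x:1\le\theta_x<2\}$. Set $H=H_0$ if $\sum_{x\notin H_0}\theta_x\le2d$, and $H=\emptyset$ otherwise. By Markov's inequality, $\Pr[x\in H]\ge(e^{-1}-e^{-2})/2$.

Divide $[1,2)$ into $\lceil1/\delta\rceil$ equal cells. Let $Z$ consist of $H$, $\theta_{H^c}$, and the cell of each $\theta_x$ with $x\in H$. Given $Z$, these coordinates are independent, with densities proportional to $e^{-t}$ on their cells. So Lemma 4.1 applies.

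The uniform law on an interval of length at most $\delta$ satisfies the log-Sobolev inequality $\mathrm{Ent}(f)\lesssim\delta^2\mathbb E[|\nabla f|^2/f]$. This inequality tensorizes, and a bounded perturbation of each factor changes only its constant [17, Chapter 5]. Apply it to $f(\theta)=\Pr_\theta[Y_i=y]$ and sum over $y$. This gives
$$I(\theta;Y_i\mid Z)\lesssim\delta^2\,\mathbb E\sum_{x\in H}\mathcal I_x(\theta).$$
The left side is also at most $\ell_i$. By Lemma 4.3, it is $O(J_i^{\rm ni}(\delta))$. The messages are independent given $\theta$, so $I(\theta;Y^n\mid Z)\lesssim S^{\rm ni}(\delta)$.

In both cases, Lemma 4.1 and a supremum over $\delta$ prove the lower bound of Theorem 1.1. ∎

# Appendix

## A The feature embedding: proof of Lemma 2.2

Put $\mu=\sqrt{mp}$, $\mu'=\sqrt{mq}$ and $\Delta=\|\mu-\mu'\|_2=\sqrt m\,h(p,q)$. For $C_1\ge8$, all coordinates of $\mu$ and $\mu'$ are at least $\sqrt2$. Let $\bar f_p$ be the mean of $\Phi(V)$ under the unconditioned law (2). We first prove
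$$\|\bar f_p-\bar f_q\|\asymp1\wedge\Delta/b.\tag{7}$$
The upper bound follows by using the same $\zeta$ for $p$ and $q$.

Let $\varphi_p$ be the characteristic function of $V$, viewed in $L^2(\omega)$. For independent $V,V'$ drawn under $p,q$,
$$\|\bar f_p-\bar f_q\|^2=\tfrac12\|\varphi_p-\varphi_q\|^2,\qquad \langle\varphi_p,\varphi_q\rangle=\mathbb E\,e^{-\|V-V'\|^2/(2b^2)}.$$
Since $\mathrm{Var}(V_x)\le1$ and $b^2\ge k$, Jensen's inequality gives $\|\varphi_p\|^2\ge1/e$.

**Case $\Delta\ge30b$.** We have $\|V-V'\|\ge\Delta-\|\zeta\|-\|\zeta'\|$ and $\Pr[\|\zeta\|\ge10b]\le1/100$. So $\langle\varphi_p,\varphi_q\rangle\le1/50+e^{-50}$, which proves (7).

**Case $\Delta<30b$.** For scalars $u\ge\sqrt2$ and $|w|\le1$, let $\psi_u(w)=\mathbb Ee^{iw|u+\zeta_1|}$. Then $|\psi_u(w)|\ge1-w^2/2\ge1/2$, and
$$\partial_u\log\psi_u(w)=iw\left(1-\frac{2\,\mathbb E\big[e^{iw|u+\zeta_1|}\mathbf 1\{\zeta_1<-u\}\big]}{\psi_u(w)}\right).$$
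The fraction has modulus at most $4\Pr[\zeta_1<-\sqrt2]\le1/2$. So for $|w|\le1/(30b)$, the arguments of $\psi_{\mu_x}(w)$ and $\psi_{\mu'_x}(w)$ differ by an angle between $\frac12|w||\mu_x-\mu_x'|$ and $3/2$.

Normalize these two functions in $L^2(\omega_x)$, which can only increase their moduli. Let $\gamma_x\in[0,1]$ be their inner product. Integrating their squared difference over $|w|\le1/(30b)$ gives $1-\gamma_x\gtrsim(\mu_x-\mu'_x)^2/b^2$. By the product structure,
$$\|\varphi_p-\varphi_q\|^2\ge2\|\varphi_p\|\|\varphi_q\|\Big(1-\prod_x\gamma_x\Big)\gtrsim1-e^{-c\Delta^2/b^2}.$$
This proves (7).

**The conditioning.** Let $\beta=\Pr[\mathrm{Poi}(m/2)>m]\le e^{-m/6}$. Write $\bar f_p=(1-\beta)f_p+e_p$, where $e_p=\mathbb E[\Phi(V)\mathbf 1\{M>m\}]$ under the unconditioned law. Clearly $\|e_p-e_q\|\le2\beta$.

Join $\sqrt p$ to $\sqrt q$ by a unit-speed great-circle arc, of length at most $\pi h(p,q)/2$. Along it, the score $\Xi$ of the Poisson counts has $\mathbb E\,\Xi^2=2m$. Also $\mathbb E[\Xi\,\mathbf 1\{M>m\}]=0$, because $\beta$ is constant.

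For a unit vector $v$, put $G=\langle v,\Phi(V)\rangle$. The derivative of $\mathbb E[G\mathbf 1\{M>m\}]$ along the arc equals $\mathbb E[(G-\mathbb EG)\mathbf 1\{M>m\}\Xi]$. By Hölder's inequality and Gaussian concentration, it is $O(\beta^{1/4}\sqrt m/b)$. Hence
$$\|e_p-e_q\|\lesssim\beta^{1/4}(1\wedge\Delta/b).$$
For large $C_1$, this is less than half the lower bound in (7). The lemma follows. ∎

## B The interactive pilot

### B.1 Simultaneous comparisons: proof of Lemma 3.3

For each user put
$$u=\Big\lfloor\frac r5\wedge\frac1\eta\Big\rfloor,\quad \mu=\frac{u\lambda}{5r},\quad \rho=\Pr[\mathrm{Poi}(\mu)\ge u],\quad s=\Big\lfloor\frac\ell{5u\Lambda}\Big\rfloor,\quad a=\Big\lceil\frac s\rho\Big\rceil,\quad w=\frac{u\eta}4.$$
Then $u,s\ge1$, $w\le1/4$, and $\rho\ge(\mu/(eu))^u\ge e^{-2u\Lambda}$. Using (4) and $r\delta\le1$, we obtain
$$k\rho\ge s,\qquad (ea/s)^s\le e^{3u\Lambda s}\le2^{\ell-1},\qquad w^2s\gtrsim\eta(r\eta\wedge1)\frac\ell\Lambda\ge\frac\eta\delta G.\tag{8}$$

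**The bits.** We have $\mu\le\lambda/25\le me^{c_x}/4$. So the user can thin its counts into independent $\mathrm{Poi}(\mu p_xe^{-c_x})$ variables. Let $B_x$ indicate that the thinned count of $x$ is at least $u$.

For $t\le1$, the logarithmic derivative of $\Pr[\mathrm{Poi}(\mu e^t)\ge u]$ in $t$ is at least $u-e\mu\ge u/2$. Thus $\pi_x=\mathbb EB_x$ satisfies
$$\pi_x\ge(1+w)\rho\ \text{ if }\log p_x\ge c_x+\eta,\qquad \pi_x\le(1-w)\rho\ \text{ if }\log p_x\le c_x-\eta.\tag{9}$$

**The protocol.** Let $\alpha=1/15$ and $T'=T/\alpha^2$. Each symbol has a *score* and a *load*, both initially zero. It is *active* while its load is below $T'$.

A user scans the active symbols in order. It stops after $a$ symbols, after $s$ ones, or at the end of the list, whichever comes first. It sends the positions of the ones. By (8), this takes at most $\ell-1$ bits, and it determines all scanned bits.

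For each scanned $x$, add $w(B_x-\rho)$ to its score and $w^2(B_x+\rho)$ to its load. The final answer is "high" if the score is nonnegative, and "low" otherwise.

**Termination.** A user that stops for one of the first two reasons adds at least $w^2s$ to the total load. The total load never exceeds $k(T'+1)$. Any other user adds at least $w^2\rho\ge w^2s/k$ to the load of every active symbol. Hence no symbol remains active once $\sum_iw_i^2s_i\ge k(2T'+1)$. By (8), the assumed total weight ensures this.

**Correctness.** Suppose one case of (9) holds. Let $\sigma\in\{\pm1\}$ be the sign of the wrong answer. Then $\sigma(\pi_x-\rho)\le-w(\pi_x+\rho)/3$. Whether $x$ is scanned is independent of the current bit $B_x$. Using $e^y-1\le y+y^2$ for $|y|\le1$,
$$\log\mathbb E\,e^{\sigma\alpha w(B_x-\rho)+\alpha^2w^2(B_x+\rho)}\le w^2(\pi_x+\rho)\big(-\alpha/3+5\alpha^2\big)=0.$$
So $\exp(\sigma\alpha\cdot\text{score}+\alpha^2\cdot\text{load})$ is a supermartingale. A wrong answer makes its final value at least $e^T$. Markov's inequality finishes the proof. ∎

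### B.2 Exact Poisson sample sizes: proof of Lemma 3.4

Each user reserves one sample and one bit. It announces whether this sample equals a fresh public uniform symbol. If so, the symbol joins a public pool. These indicators $\xi_i$ are independent $\mathrm{Bernoulli}(1/k)$ variables. Given them, the pooled symbols are independent samples from $p$.

The seed also provides $M_i\sim\mathrm{Poi}(m_i/4)$. User $i$ takes its shortfall $d_i=(M_i-m_i+1)_+$ from the unused part of the pool. The simulated protocol ignores the pool otherwise. The simulation is exact unless the pool runs out, an event determined by $(\xi_i,M_i)_i$.

By (4), $k$ is large and $m_i\ge\sqrt k$. Hence
$$\Pr[d_i>0]\le\mathbb Ee^{d_i}-1\le e^{1-m_i/2}\le k^{-4}.$$
The pool thus runs out among the first $k^3$ users with probability at most $1/k$. For $t>k^3$,
$$\Pr\Big[\sum_{i\le t}d_i>\sum_{i<t}\xi_i\Big]\le(1+k^{-4})^t\Big(1-\frac1{2k}\Big)^{t-1}\le2e^{-t/(4k)}.$$
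These terms sum to $O(1/k)$. ∎

## C Lower bounds for one user

### C.1 Preliminaries: Poisson trials

Put $\nu=4\lambda$ and
$$\Psi(t)=t\log(1+t/\lambda)=t^2/g(t).$$
The function $\Psi$ is convex, and $\Psi(2t)\le4\Psi(t)$. Since $y/\log(1+y)\ge\sqrt{1+y}$, we also have
$$\Psi(g(t))\ge t/2.\tag{10}$$

A *trial* observes independent counts $N_x\sim\mathrm{Poi}(\nu\theta_x)$ for $x\le d$, and privately adds $\mathrm{Poi}(\nu d)$ copies of the symbol $k$. If it has at least $m$ symbols, it feeds $m$ of them, in random order, to the user's channel. Otherwise it outputs $\bot$.

Since $\nu d\ge2m$, a trial succeeds with probability at least $1/2$. Given success, its output has the law of the real message. It suffices to prove Lemmas 4.2 and 4.3 for a trial, for the following reasons.

- The real message is distributed as the first successful output in a sequence of trials. Lemma 4.2 holds for every prior, so it applies after any number of failures. The chain rule loses a factor of at most two.
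- The score of the real message is the score of a trial, centered conditionally on success. So its Fisher information is at most twice that of a trial.

From now on, $Y$ is the output of a channel $W(y\mid N)$ with at most $2^\ell+1$ values.

### C.2 Noninteractive protocols: proof of Lemma 4.3

The score of $Y$ in coordinate $x$ is $s_x=\mathbb E[N_x\mid Y,\theta]/\theta_x-\nu$. Thus $\mathbb E[\theta_xs_x^2]\le\nu$, which gives the bound $O(m)$.

The standardized counts are orthonormal. Bessel's inequality gives $\Pr_\theta[Y=y]\sum_x\theta_xs_x(y)^2\le\nu$ for each $y$. Summing over $y$ gives the bound $O(\lambda2^\ell)$.

For the last bound, fix $x$, $y$ and the other coordinates of $\theta$. Let $f(t)=\Pr_\theta[Y=y]$ at $\theta_x=t$, and $s=f'/f$. We may assume $f>0$ on $(0,\infty)$. The function $t(s(t)+\nu)=\mathbb E[N_x\mid Y=y,\theta]$ is nondecreasing, being the mean of an exponential family with parameter $\log t$.

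Put $a=2+\nu$ and
$$G(t)=t^2(s-a)_+=t\big(t(s+\nu)-(a+\nu)t\big)_+.$$
Then $G'\ge-2at\,\mathbf 1\{s>a\}$ almost everywhere. Since $(e^{-t}f)'=(s-1)e^{-t}f$, integration by parts gives
$$\frac14\int_1^2s^2\mathbf 1\{s>2a\}\,e^{-t}f\,dt\le\int_0^\infty G\,(s-1)\,e^{-t}f\,dt\le2a\int_0^\infty t\,\mathbf 1\{s>a\}\,e^{-t}f\,dt.$$
The boundary terms vanish because $Gf\le t^2|f'|\le\nu t^2$. Where $s\le2a$, we have $s^2\le4(s^2\wedge a^2)$, since $s\ge-\nu$. Averaging over the other coordinates and summing over $y$,
$$\mathbb E\big[s_x^2\,\mathbf 1\{1\le\theta_x\le2\}\big]\lesssim\mathbb E\big[\theta_x(s_x^2\wedge a^2)\big].\tag{11}$$

A law with mean $v$ has divergence at least $v\log(v/v_0)-v+v_0$ from $\mathrm{Poi}(v_0)$. This is at least $\frac12|v-v_0|\log(1+|v-v_0|/v_0)$. Therefore
$$I(N_x;Y\mid\theta)\gtrsim\mathbb E[\theta_x\Psi(|s_x|)]\ge\mathbb E\big[\theta_x(s_x^2\wedge a^2)\big]/g(a).$$
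The counts are independent given $\theta$, so $\sum_xI(N_x;Y\mid\theta)\le\log(2^\ell+1)$. Also $g(a)\lesssim g(1)$ by (1). Summing (11) over $x$ gives the bound $O(\ell g(1))$. ∎

### C.3 Interactive protocols: proof of Lemma 4.2

Let $P^Y_\theta$ be the law of $Y$ given $\theta$. For any law $\hat P$ computed from $Z$ and independent randomness,
$$I(\theta;Y\mid Z)\le\mathbb E\,\mathrm{KL}(P_\theta^Y\|\hat P).\tag{12}$$
The uniform law gives the bound $O(\ell)$. The law at $\theta=(1,\dots,1)$ gives $d\nu\eta^2\lesssim\delta^2m$. Since $g\ge\lambda$, these prove the lemma when $\lambda\delta^2\ge1$.

We therefore assume $\lambda\delta^2<1$, so that $\tau=\nu\eta^2\le4c_0^2$ is small. It remains to prove the bounds $O(\delta^2\lambda2^\ell)$ and $O(\delta^2\ell g(r^{\rm int}))$.

#### C.3.1 The exponential bound

Let $n_0=\lfloor1/\tau\rfloor$, and consider the laws $\mathrm{Poi}(n_0\nu t)$ for $t\in[1,1+\eta]$. By log-concavity in $t$, their pointwise minimum is attained at an endpoint. By Pinsker's inequality, it has mass at least $1-\sqrt{n_0\tau/4}\ge1/2$. So there are laws $\Pi^*$ and $\Pi_t$ with
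$$\mathrm{Poi}(n_0\nu t)=\tfrac14\Pi^*+\tfrac34\Pi_t.$$

Given $Z$, draw coordinate $x$ from $\Pi^*$ if $x\in H$, and from $\Pi_{\theta_x}$ otherwise. Split each count uniformly at random into $n_0$ parts. Conditionally on $\theta$ alone, this produces $n_0$ independent copies of $N$, and hence of $Y$.

Let $\hat P$ be the add-one estimator built from these copies. Use Jensen's inequality and $\mathbb E(1+\mathrm{Bin}(n_0,q))^{-1}\le1/((n_0+1)q)$. Then (12) is at most
$$\log\Big(1+\frac{2^\ell}{n_0+1}\Big)\le2^\ell\tau\lesssim\delta^2\lambda2^\ell.$$

#### C.3.2 Hiding one coordinate

Let $R\in[4\nu,\infty]$. For $t\in[1,1+\eta]$, let $P_t$ be $\mathrm{Poi}(\nu t)$ conditioned on being at most $R$. The conditioning event has probability at least $1/2$.

For a count $N$, put $U=|N-\nu|+\sqrt\nu$. Then $\mathbb E_{P_t}U\lesssim\sqrt\nu$, and
$$|\partial_t\log P_t(N)|=|N-\mathbb E_{P_t}N|/t\lesssim U.$$
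So $\inf_tP_t$ has mass at least $1-C\sqrt\tau\ge1/2$. Normalize it to a law $Q^*$. Then $Q^*\le2P_t$ and $|\log(Q^*/P_t)|\lesssim\eta U$.

For $0\le s\le1/4$, define
$$Q_t^s=\frac{P_t-sQ^*}{1-s},\qquad \xi=\log\frac{Q^*}{Q^s_t}.$$
We have $\frac23P_t\le Q_t^s\le\frac43P_t$, $\ e^\xi\le3$ and $|\xi|\lesssim\eta U$.

Bennett's inequality gives $\Pr[|\mathrm{Poi}(\nu t)-\nu t|\ge v]\le2e^{-c\Psi(v)}$. Also $U\le|N-\nu t|+2\sqrt\nu$ and $\Psi(2\sqrt\nu)\le16$. Consequently
$$\mathbb E\,e^{c\Psi(U)}\le C\qquad\text{under every }Q_t^s.\tag{13}$$

Write $\phi(z)=z-1-\log z$.

**Claim C.1.** *Let $Q=Q_t^s$, let $\mu$ be a law with $K=\mathrm{KL}(\mu\|Q)<\infty$, and put $z=\mathbb E_\mu e^\xi$. For every $\rho\ge1\vee\lambda$,*
$$\phi(z)\lesssim\eta^2g(\rho)K\left(1+\min\Big\{\frac K{\Psi(\rho)},\frac1{\eta\rho}\Big\}\right).$$
*If $U\le\rho$ on the support of $Q$, the last factor can be omitted.*

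*Proof.* Let $M=\sup_{|f|\le U}|\mathbb E_\mu f-\mathbb E_Qf|$, and let $|f|\le U$. On $\{U\le\rho\}$ we have $f^2\le g(\rho)\Psi(U)$. On $\{U>\rho\}$ we have $|f|\le\Psi(U)g(\rho)/\rho$. By (13), the first part of $f$ has subgaussian norm $O(\sqrt{g(\rho)})$, and the second has subexponential norm $O(g(\rho)/\rho)$.

By the Donsker–Varadhan inequality, passing from $Q$ to $\mu$ shifts a mean by $O(\sigma\sqrt K)$ for subgaussian norm $\sigma$. For subexponential norm $\sigma$, the shift is $O(\sigma(\sqrt K+K))$. Since $g(\rho)\le2\rho^2$,
$$M\lesssim\sqrt{g(\rho)K}+Kg(\rho)/\rho.\tag{14}$$
The second term is absent if $U\le\rho$ on the support.

We next show that $\phi(z)\lesssim(\eta M)^2\wedge\eta M$. If $z\ge1/2$, use $\mathbb E_Qe^\xi=1$ and $|e^\xi-1|\lesssim\eta U$. These give $|z-1|\lesssim1\wedge\eta M$, and $\phi(z)\lesssim(z-1)^2$. If $z<1/2$, then
$$\log2\le-\log z\le\mathbb E_\mu|\xi|\le C\eta M+C\sqrt\tau.$$
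Since $\tau$ is small, $\eta M\gtrsim1$ and $\phi(z)\le-\log z\lesssim\eta M$.

Substituting (14) proves the claim. ∎

Taking $\rho=\delta^{-1}\vee\lambda$ and using (1), we get for every $R$
$$\phi(z)\lesssim\delta^2g(1/\delta)K\lesssim K.\tag{15}$$

#### C.3.3 Hiding a random set of coordinates

**Claim C.2.** *Suppose the input of $W$ consists of independent counts with laws $P_{\theta_x}$, for $x$ in a fixed subset of $[d]$. Suppose that $\phi(z)\le\kappa K(1+K/\ell)$ for all $t,s,\mu$ in Claim C.1. Then $I(\theta;Y\mid Z)\lesssim\kappa\ell$ for every law of $\theta$ on $[1,1+\eta]^d$.*

*Proof.* Fix $\theta$. Give the coordinates independent uniform times in $[0,1]$, and let $H_s$ be the set of those with time at most $s$. We may take $H=H_{1/4}$. Over the input coordinates, define
$$\mathbf Q_s=\bigotimes_{x\in H_s}Q^*\ \otimes\bigotimes_{x\notin H_s}Q^s_{\theta_x}.$$
Then $\mathbf Q_0$ is the true input law, and $\mathbf Q_{1/4}$ is a function of $Z$.

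Fix $y$ of positive probability. Put $q_s(y)=\mathbb E_{\mathbf Q_s}W(y\mid N)$ and $X_s=-\log q_s(y)$. All these product laws have the same support, so $X_s$ is finite.

For $x\notin H_s$, let $\mu_x$ be the law of $N_x$ under $\mathbf Q_s$ given the output $y$. Let $K_x$ and $z_x$ be the corresponding quantities in Claim C.1. Conditioning on $y$ multiplies the density by at most $1/q_s(y)$. Since $\mathbf Q_s$ is a product,
$$\sum_{x\notin H_s}K_x\le X_s.\tag{16}$$

A coordinate $x\notin H_s$ enters $H_s$ at rate $1/(1-s)$, and this multiplies $q_s(y)$ by $z_x$. Between entries, $\partial_sQ_t^s=(Q_t^s-Q^*)/(1-s)$, so $X_s$ has derivative $\sum_{x\notin H_s}(z_x-1)/(1-s)$. Hence
$$\frac d{ds}\mathbb EX_s=\frac{\mathbb E\sum_{x\notin H_s}\phi(z_x)}{1-s},\qquad \frac d{ds}\mathbb EX_s^2=\frac{\mathbb E\sum_{x\notin H_s}\big(2X_s\phi(z_x)+\log^2z_x\big)}{1-s}.$$

We have $\log^2z\lesssim\phi(z)+\phi(z)^2$. By (15) and (16), $\frac d{ds}\mathbb EX_s^2\lesssim1+\mathbb EX_s^2$. Grönwall's inequality gives $\mathbb EX_s^2\lesssim1+X_0^2$ for $s\le1/4$. The hypothesis and (16) now give
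$$\frac d{ds}\mathbb EX_s\lesssim\kappa\,\mathbb E[X_s+X_s^2/\ell]\lesssim\kappa(\ell+X_0^2/\ell).$$
Integrate in $s$ and average over $y$:
$$\mathbb E\,\mathrm{KL}(q_0\|q_{1/4})\lesssim\kappa\Big(\ell+\frac1\ell\sum_yq_0(y)\log^2q_0(y)\Big)\lesssim\kappa\ell.$$
The last step uses that there are at most $2^\ell+1$ outputs. Apply (12) with $\hat P=q_{1/4}$. ∎

#### C.3.4 The three limits on multiplicity

Put $\rho_1=1\vee g(\ell)$ and $\rho_2=1\vee g(\log(e+k/\ell))$. Then $r^{\rm int}=\min\{1/\delta,\rho_1,\rho_2\}$. We prove the bound $O(\delta^2\ell g(\rho))$ for each of these three values of $\rho$.

First take $R=\infty$. Inequality (15) and Claim C.2 give $O(\delta^2\ell g(1/\delta))$. By (10), $\Psi(\rho_1)\ge\ell/2$, so Claims C.1 and C.2 give $O(\delta^2\ell g(\rho_1))$.

For the last value, take $R=C_5\rho_2$ with $C_5$ large. Let $O=(N_x\mathbf 1\{N_x>R\})_{x\le d}$. Then
$$I(\theta;Y\mid Z)\le I(\theta;O\mid Z)+I(\theta;Y\mid Z,O).$$
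Given $O$ and $\theta$, the unrevealed counts are independent with the truncated laws $P_{\theta_x}$. On their support, $U\le3R$. The set $H$ remains independent of $\theta$ given $O$. So the two claims bound the second term by $O(\delta^2\ell g(\rho_2))$.

For the first term, compare each $O_x$ with its law at $\theta_x=1+\eta$. At a value $v>R$, the likelihood ratio lies in $[1-v\eta,1]$. The value $0$ has reference probability at least $1/2$. Bounding KL divergence by chi-square divergence gives
$$I(\theta;O\mid Z)\le3d\eta^2\,\mathbb E[N^2\mathbf 1\{N>R\}],\qquad N\sim\mathrm{Poi}(\nu(1+\eta)).$$

By convexity and (10), $\Psi(R/2)\ge\frac{C_5}4\log(e+k/\ell)\ge1$. On $\{N>R\}$ we have $U\ge N/2\ge R/2$, and
$$\frac{g(U)}{g(R/2)}\le\frac{2U}R\le\frac{\Psi(U)}{\Psi(R/2)}.$$
Therefore $N^2\le4g(U)\Psi(U)\le4g(R)\Psi(U)^2$ on this event. By (13) for the untruncated law, and for large $C_5$,
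$$\mathbb E[N^2\mathbf 1\{N>R\}]\lesssim g(R)\,e^{-c\Psi(R/2)}\lesssim g(\rho_2)\,\ell/k.$$
So the first term is also $O(\delta^2\ell g(\rho_2))$. This completes the proof of Lemma 4.2. ∎

## D Identical users: proofs of Corollaries 1.2 and 1.3

Write $J^\star=\ell\wedge\chi^\star$, where
$$\chi^{\rm ni}(\delta)=\delta^2\min\{m,\lambda2^\ell,\ell g(1)\},\qquad \chi^{\rm int}(\delta)=\delta^2\min\{m,\lambda2^\ell,\ell g(r_0),\ell g(1/\delta)\}.$$
In both cases $\chi^\star(\delta)/\delta$ is nondecreasing and $\chi^\star(\delta)/\delta^2$ is nonincreasing. Let $\delta_*$ solve $n\chi^\star(\delta_*)=k$. Then for each constant $a$,
$$\mathcal E^\star(a)\asymp e^{-an\ell/k}\vee(1\wedge\delta_*).\tag{17}$$
Moreover, $\delta_*$ is the largest of the solutions for the individual terms of $\chi^\star$.

Only the term with $g(1/\delta)$ needs a calculation. Let $t=k/(n\ell)$ and $y=(\lambda t)^{-1/2}=\sqrt{n\ell/m}$. At $\delta=t\log(1+y)$, we have $y\le1/(\lambda\delta)\le y(1+y)$. Hence
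$$\delta^2g(1/\delta)=\frac{\delta}{\log(1+1/(\lambda\delta))}\asymp t.$$
So $1\wedge\delta_*\asymp\Gamma^\star$, which proves the two bounds of Corollary 1.2.

If $t\le1$, then $\Gamma^\star\gtrsim t/\sqrt{1+\lambda}$. This is $\gtrsim e^{-c/t}$ when $\lambda\le1$ or $1/t\ge C\log(2+\lambda)$. If $t>1$ and $\lambda\le1$, then $\Gamma^\star\asymp1$. This proves the rest of Corollary 1.2.

By (17), for small $\varepsilon$, the conditions $n\ell\gtrsim k\log(1/\varepsilon)$ and $n\chi^\star(\varepsilon)\gtrsim k$ are together necessary and sufficient for risk $\varepsilon$, with different constants. This gives the formula for $n^\star$.

It follows that $n^{\rm ni}/n^{\rm int}\lesssim g(r_0)/g(1)$. This ratio is at most $r_0$ if $\lambda\le1$, and at most $1+g(L)/\lambda$ if $\lambda\ge1$. In both cases it is at most
$$1+\frac L{\log(1+L)}\lesssim\frac{\log k}{\log\log k}.$$

For the reverse inequality, take $\ell=\lceil\log k\rceil$, $m=\lceil k/\ell\rceil$ and $\varepsilon$ sufficiently small. Then $g(1)\asymp1/\log\ell$ and $g(r_0)\asymp\ell/\log^2\ell$. These terms determine $J^{\rm ni}(\varepsilon)$ and $J^{\rm int}(\varepsilon)$ up to constants. So the ratio has order $\ell/\log\ell\asymp\log k/\log\log k$. ∎
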